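# On the Learnability of Out-of-distribution Detection with Arbitrary Function Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector is trained on in-distribution (ID) data alone, yet it must recognize inputs from classes it has never seen. Fang, Li, Liu, Han and Lu (2024) asked when this task is PAC learnable under risk and under AUC. For disjoint ID and OOD supports, they proved impossibility theorems for certain spaces of finite VC dimension, and gave necessary and sufficient conditions in special cases. This paper settles the disjoint-support problem for arbitrary function spaces.

First, we introduce the *overtaking number* of a ranking function space. We prove that some algorithm is AUC consistent relative to the space if and only if this number is finite, and we prove the same for far-OOD detection. Then, we characterize the spaces that admit a consistent algorithm with outputs in the space, under both AUC and risk. Next, we show that the optimal AUC rate of such algorithms is always $0$, $\Theta(1/n)$ or $\Theta(1/\sqrt n)$. Lastly, we derive sample-size lower bounds for ReLU networks of every width and depth.

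## 1 Introduction

A deployed classifier meets inputs whose labels did not occur in training, and OOD detection aims to flag them. Most detectors compute a score that should be high on ID data and low on OOD data (Hendrycks and Gimpel, 2017; Liang et al., 2018; Liu et al., 2020). They are judged either by the risk after thresholding or by the area under the ROC curve (AUC).

Fang et al. (2022, 2024) built a PAC theory for this task. Overlap between ID and OOD data quickly leads to impossibility, so the core of their theory concerns the *separate space*, which contains all domains with disjoint ID and OOD supports. Under AUC, their results for this space assume that the ranking function space is *separate*: every point is the unique minimizer of some ranking function. With this assumption, Fang et al. (2024) prove the following.

- Learning is impossible if the pairwise comparisons have finite VC dimension $v$ and the feature space has at least $(28v+14)\log(14v+7)$ points (their Theorem 7).
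- On a finite feature space, learnability is equivalent to realizability (their Theorem 10).
- Some fully-connected network architecture is learnable if and only if the feature space is finite (their Theorem 15).

Their Theorems 5, 8, 9 and 14 are the counterparts under risk. These results do not decide learnability for a general function space, and they do not identify optimal rates. We therefore study the following question.

> *For an arbitrary feature space and an arbitrary function space, exactly when is OOD detection learnable in the separate space, and how fast?*

**Main Results.** We say that a point $x$ *overtakes* a point $y$ if a ranking function treats $x$ more favorably against $y$ than a fixed base order does. The overtaking number $\kappa$ is the largest number of points that can overtake one point under one ranking function, for the best choice of base order.

If $\kappa>112n$, every algorithm with $n$ samples has AUC regret at least $1/16$ on some separate domain. This holds even for *improper* algorithms, whose outputs may leave the given space (Theorem 1). Conversely, an improper algorithm attains regret $8\kappa/n$ (Theorem 2). Both theorems extend to far-OOD detection when cardinalities are replaced by packing numbers.

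We then treat *proper* algorithms, which are the ones considered by Fang et al. (2024). Such an algorithm exists if and only if $\kappa$ is finite and a strengthened form of their linear condition holds (Theorem 3). The optimal rate is then either $\Theta(\min\{1,\kappa/n\})$ or $\Theta(1/\sqrt n)$, and a combinatorial test tells which (Theorem 4). Theorem 5 characterizes proper learnability under risk for any number of classes and any loss.

**Implications and Impacts of Theory.** (i) Learnability forces a strong structure: all ranking functions in the space must be bounded perturbations of one order. (ii) Finite VC dimension of the pairwise comparisons is neither necessary nor sufficient for learnability. (iii) For ReLU networks, the required sample size grows linearly with the size of the feature space, or with its packing number in the far-OOD case (Theorem 6).

## 2 Learning Setups

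### 2.1 Problem Setting and Concepts

**Domain Spaces.** The feature space $\mathcal X\subset\mathbb R^D$ is a nonempty Borel set. Under AUC, labels and class priors play no role. A *domain* is then a pair $(P,Q)$ of ID and OOD distributions on $\mathcal X$. For $\tau\ge0$, let $\mathscr D^\tau$ consist of all domains such that
$$\|x-y\|>\tau\qquad\text{for all }x\in\operatorname{supp}P,\ y\in\operatorname{supp}Q .$$
Thus $\mathscr D^0$ is the separate space, and $\mathscr D^\tau$ with $\tau>0$ is the $\tau$-far-OOD space.

**Orders and AUC.** An *order* means a total preorder on $\mathcal X$, so ties are allowed. For an order $a$, let $g_a(x,y)$ be $1$, $\frac12$ or $0$ according as $x$ is above, tied with or below $y$. Then
$$g_a(x,y)+g_a(y,x)=1.\tag{1}$$
We write $B\succ_aC$ if every point of $B$ is strictly above every point of $C$, and $B\succeq_aC$ if ties are allowed. A set $L$ is an *upper set* of $a$ if $L\succ_a\mathcal X\setminus L$. This includes $\emptyset$ and $\mathcal X$.

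A *ranking function* is a Borel map $r:\mathcal X\to\mathbb R$, and we use the same notation for the order it induces. Throughout, $\mathcal R$ is a nonempty set of ranking functions. Put
$$u^P_r(y)=\int g_r(x,y)\,dP(x),\qquad \mathrm{AUC}(r;P,Q)=\int u_r^P(y)\,dQ(y).$$
Note that $g_r(\cdot,y)$ is the average of the indicators of two upper sets, namely $\{x:g_r(x,y)\ge v\}$ for $v\in\{\frac12,1\}$.

**Packing Numbers.** A set is *$\tau$-separated* if its distinct points are at distance greater than $\tau$. Let $|B|_\tau$ be the supremum of the sizes of the finite $\tau$-separated subsets of $B$. In particular, $|B|_0$ is the number of points of $B$. The function $|\cdot|_\tau$ is monotone and subadditive, and it is unchanged by taking closures. The usual volume argument gives
$$|B|_{2\tau}\le|B|_\tau\le5^D|B|_{2\tau}.\tag{2}$$

### 2.2 Learnability under AUC

An algorithm maps a sequence $S=(x_1,\dots,x_n)\sim P^n$ to a ranking function $\hat r$. It is *proper* if $\hat r$ always lies in $\mathcal R$. Its *regret* is
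$$\sup_{r\in\mathcal R}\mathrm{AUC}(r;P,Q)-\mathrm{AUC}(\hat r;P,Q).$$

**Definition 1.** Let $\epsilon_n^\tau$ be the infimum of all $\epsilon\ge0$ for which some algorithm has expected regret at most $\epsilon$ on every domain in $\mathscr D^\tau$. Let $\epsilon_n^{\rm prop}$ be the same quantity for proper algorithms and $\tau=0$. OOD detection is *improperly learnable* in $\mathscr D^\tau$ if $\epsilon_n^\tau\to0$. It is *learnable* in $\mathscr D^0$ if $\epsilon_n^{\rm prop}\to0$.

The second notion is that of Fang et al. (2024, Definition 3).

**Remark.** As in that paper, an algorithm is an arbitrary map, so its regret need not be measurable in $S$. In that case we average the regret over the $n!$ orderings of $S$ and take the outer expectation. This agrees with the ordinary expectation for every measurable regret, and in particular whenever $P$ is discrete. All our lower bounds use finitely supported domains, so they do not depend on this convention.

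### 2.3 Learnability under Risk

Here the ID distribution $P$ lives on $\mathcal X\times\{1,\dots,K\}$, and OOD points have label $K+1$. The hypothesis space $\mathcal H$ is a nonempty set of Borel maps $\mathcal X\to\{1,\dots,K+1\}$. The loss $\ell\ge0$ vanishes exactly when its two arguments agree. Put
$$R^{\rm in}(h)=\mathbb E_{(x,k)\sim P}\,\ell(h(x),k),\qquad R^{\rm out}(h)=\mathbb E_{y\sim Q}\,\ell(h(y),K+1).$$

Learnability in the separate space asks for an $\mathcal H$-valued algorithm whose expected excess risk for $(1-\alpha)R^{\rm in}+\alpha R^{\rm out}$ tends to zero. The convergence must be uniform over separate domains and $\alpha\in[0,1)$.

Equivalently, the expected excesses of $R^{\rm in}$ and of $R^{\rm out}$ both tend to zero uniformly. For one direction, take $\alpha=0$ and $\alpha\to1$. For the other, use that the infimum of a sum is at least the sum of the infima.

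## 3 Impossibility Theorems for OOD Detection

### 3.1 The Overtaking Number

**Definition 2 (Overtaking Number).** Given a base order $a$, the set of points that *overtake* $y$ under $r$ is
$$O_a(r,y)=\{x:g_r(x,y)>g_a(x,y)\}.$$
The overtaking number of $\mathcal R$ at scale $\tau$ is
$$\kappa_\tau=\min_a\ \sup_{r\in\mathcal R,\ y\in\mathcal X}|O_a(r,y)|_\tau,$$
where $a$ ranges over all orders on $\mathcal X$.

The definition is asymmetric. One point may overtake infinitely many others, but no point may be overtaken by many. We have $\kappa_\tau=0$ exactly when all members of $\mathcal R$ induce the same order.

The overtaking number is a global quantity, whereas a statistical lower bound needs a finite configuration. We use the following one.

**Definition 3 (Unstable Set).** A nonempty finite set $T\subset\mathcal X$ is *unstable* if there are $r_y\in\mathcal R$, one for each $y\in T$, such that
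$$\sum_{x,y\in T}g_{r_y}(x,y)\ge\tfrac58|T|^2 .$$

By (1), a single ranking function gives exactly $\frac12|T|^2$. So on an unstable set, knowing which point is OOD gives a constant advantage. The next lemma is the main step of the paper: it builds a global base order from the absence of large unstable sets.

**Lemma 1 (Rigidity).** *Let $t\ge2$ be even. If no $\tau$-separated unstable set has $t$ or more points, then $\kappa_{2\tau}\le7t$.*

### 3.2 Impossibility Theorem under AUC

**Theorem 1 (Impossibility Theorem for Separate and Far-OOD Spaces).** *For every $\mathcal R$, $\tau\ge0$ and $n\ge1$,*
$$\kappa_{2\tau}>112n\quad\Longrightarrow\quad\epsilon_n^\tau\ge\tfrac1{16}.$$

Theorem 1 makes no assumption on $\mathcal R$, and it covers improper algorithms. The next section shows that it captures the only obstruction to improper learning.

## 4 When OOD Detection Is Learnable

### 4.1 Improper Learnability under AUC

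**Theorem 2.** *For every $\mathcal R$ and $\tau\ge0$, OOD detection is improperly learnable under AUC in $\mathscr D^\tau$ **if and only if** $\kappa_\tau<\infty$. Furthermore,*
$$\epsilon^0_n\le\frac{8\kappa_0}{n},\qquad \epsilon_n^\tau\le\frac{8\kappa_\tau\ln(en)}{n}.$$
*If $\mathcal X$ is countable, then $\epsilon_n^\tau\le\kappa_\tau/(n+1)$.*

The algorithm ranks the $\tau$-neighborhood of the sample first and orders the remaining points by a version of the base order. By Theorems 1 and 2, the sample complexity in the separate space is $\Theta(\kappa_0)$ at every fixed accuracy below $1/16$.

### 4.2 Proper Learnability under AUC

For a finitely supported $P$, put $u_*^P(y)=\max_{r\in\mathcal R}u_r^P(y)$. Define the *exception set* of $r\in\mathcal R$ by
$$E_P(r)=\{y\notin\operatorname{supp}P:\ u_r^P(y)<u_*^P(y)\}.$$
It consists of the OOD points against which $r$ is not optimal.

**Condition L (Linear Condition).** For every finitely supported $P$ and every finite $Y\subset\mathcal X$, some $r\in\mathcal R$ has $E_P(r)\cap Y=\emptyset$.

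This is Condition 2 of Fang et al. (2024), restricted to finitely supported separate domains. Indeed, their condition says that the optimal AUC is affine in $Q$. For finitely supported $Q$, this means that one $r$ is optimal at every point of $\operatorname{supp}Q$.

**Condition C (Cofinite Compatibility).** Condition L holds, and $r$ can always be chosen with $E_P(r)$ finite. If $P$ is a point mass, $r$ can be chosen with $E_P(r)$ empty.

Let $d$ be the VC dimension of the family of all upper sets of members of $\mathcal R$. Note that $d\geq1$.

**Lemma 2.** *Always $d\le\kappa_0+1$. Under Condition L, also $\kappa_0\le C_1d$ for a universal constant $C_1$.*

**Theorem 3.** *For every $\mathcal R$, the following are **equivalent**:*

1. *OOD detection is learnable under AUC in $\mathscr D^0$ for $\mathcal R$;*
2. *$\kappa_0<\infty$ and Condition C holds;*
3. *$d<\infty$ and Condition C holds.*

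*In this case, $\epsilon_n^{\rm prop}\le7\sqrt{\kappa_0/n}$.*

Suppose that $\{g_r:r\in\mathcal R\}$ is closed in the product topology, as it is when $\mathcal X$ or $\mathcal R$ is finite. Then compactness turns Condition L into the existence of an $r$ with $E_P(r)=\emptyset$. For such spaces, learnability is therefore equivalent to the linear condition together with $d<\infty$.

### 4.3 Optimal Learning Rates

We say that $\mathcal R$ has a *trade-off* if there are a finite set $A$ and a point $y\notin A$ such that no $r\in\mathcal R$ maximizes $g_r(x,y)$ for all $x\in A$ at once.

**Theorem 4.** *Let $|\mathcal X|\ge3$, and suppose that OOD detection is learnable under AUC in $\mathscr D^0$ for $\mathcal R$.*

1. *If $\mathcal R$ has no trade-off, then $c\min\{1,\kappa_0/n\}\le\epsilon_n^{\rm prop}\le8\kappa_0/n$ for a universal $c>0$.*
2. *If $\mathcal R$ has a trade-off, then $c_{\mathcal R}/\sqrt n\le\epsilon_n^{\rm prop}\le7\sqrt{\kappa_0/n}$ for some $c_{\mathcal R}>0$.*
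3. *For every $k\geq1$, some learnable space has $\kappa_0\le k$ and $\epsilon_n^{\rm prop}\ge\frac1{32}\sqrt{k/n}$ for all $n\ge k$.*

If $|\mathcal X|\le2$, one sample identifies the domain, and the optimal regret is zero.

### 4.4 Learnability under Risk

The exception set of a hypothesis $h\in\mathcal H$ is
$$E(h)=\Big\{y:\ \ell(h(y),K+1)>\min_{h'\in\mathcal H}\ell(h'(y),K+1)\Big\}.$$
For sufficiency in the next theorem, we assume the usual measurability condition for uniform convergence: $\mathcal X$ is countable, or $\mathcal H$ is image admissible Suslin (Dudley, 1999).

**Theorem 5.** *OOD detection is learnable under risk in the separate space for $\mathcal H$ **if and only if** the following three conditions hold.*

1. *$\sup_{h\in\mathcal H}|E(h)|<\infty$.*
2. *$\mathcal H$ has finite Natarajan dimension.*
3. *Let $P$ be any finitely supported ID distribution, with feature support $A$. For every finite $Y\subset\mathcal X\setminus A$, some minimizer $h\in\mathcal H$ of $R^{\rm in}$ has $E(h)\cap Y=\emptyset$. If $P$ is a point mass, some minimizer has $E(h)\subset A$.*

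## 5 Connecting Theory to Practice

Fix a fully-connected ReLU architecture of any depth and widths. We call $\mathcal R$ *network-based* in two cases:

- it consists of all networks of this architecture, with scalar output;
- it consists of all such networks, with at least two outputs, followed by the maximum-softmax, temperature-scaled or energy score.

**Theorem 6.** *A network-based space satisfies $(|\mathcal X|_\tau-1)/2\le\kappa_\tau\le|\mathcal X|_\tau$. Hence $\epsilon_n^\tau\ge1/16$ whenever $|\mathcal X|_{2\tau}>224n+1$. For $\tau>0$, the space is improperly learnable in $\mathscr D^\tau$ if and only if $\mathcal X$ is bounded.*

Thus learning on a finite feature space takes $\Omega(|\mathcal X|)$ samples, whatever the architecture. On $[0,1]^D$ with $\tau<1/2$, far-OOD detection takes $\Omega(2^D)$ samples. The next result covers all other continuous models.

**Theorem 7.** *Suppose that $\mathcal X$ is connected and every $r\in\mathcal R$ is continuous. Then OOD detection is learnable under AUC in $\mathscr D^0$, properly or improperly, if and only if all members of $\mathcal R$ induce the same order.*

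## 6 Discussion

**Comparison with the Earlier Theorems.** Suppose that $\mathcal R$ is separate. In any finite set, a point that is highest in the base order can be overtaken by all the others. So $\kappa_0=|\mathcal X|-1$, and Theorem 1 gives impossibility on every infinite $\mathcal X$ without a VC assumption.

For separate $\mathcal R$, Condition L says that every finitely supported separate domain is realizable. Theorem 3 therefore contains Theorem 10 of Fang et al. (2024). It also follows that learnability forces $d=|\mathcal X|$. If the upper sets shatter $2j$ points, then the comparisons $\mathbf 1[r(x)>r(x')]$ shatter $j$ disjoint pairs. Hence the threshold $(28v+14)\log(14v+7)$ in their Theorem 7 can be lowered to $2v+2$.

Under risk, their Assumption 1 says that every point is rejected by some hypothesis. Then $E(h)$ is the set of points that $h$ accepts. So Theorem 5 above removes the VC assumption from their Theorem 5.

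**Learnable Spaces on Infinite Feature Spaces.** Let $\mathcal X=\mathbb N$, and let $\mathcal R$ contain all $r$ with $x\le r(x)\le x+\frac32$. The natural order shows that $\kappa_0=1$. Given $P$, take the largest score on $\operatorname{supp}P$ and the smallest score elsewhere. This shows that Condition C holds and that there is no trade-off, so the rate is $\Theta(1/n)$. Yet the comparisons on the pairs $(2i,2i+1)$ are shattered, so their VC dimension is infinite.

**Understanding Condition C.** On an infinite $\mathcal X$, let $\mathcal R$ consist of the indicators of three-point sets. This space satisfies Condition L and has $\kappa_0\le3$. It fails Condition C at point masses, so it is learnable only improperly. After the indicators of singletons are added, it becomes properly learnable, although no exception set is empty when $P$ has two support points. This example adapts one of Ben-David et al. (2026a).

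The enlarged example also explains why we do not use the compatibility condition of Fang et al. (2024, Condition 4). Regard its sets as acceptance regions on $\mathcal X=\{1/j:j\ge1\}$, with $K=1$. By Theorem 5, the class is learnable under risk. It remains learnable when $P$ is fixed to be uniform on two points. However, a hypothesis that accepts both points accepts a third point $z$, and so fails against $Q=\delta_z$. Compatibility is therefore not necessary, and the "only if" direction of their Theorem 11 does not hold as stated. We do not rely on that theorem.

## 7 Related Work

**OOD Detection Theory.** The framework, the separate and far-OOD spaces, and the linear condition are due to Fang et al. (2022, 2024). They also observed that far-OOD detection is possible on compact feature spaces.

Garov and Chaudhuri (2025) study risk in the realizable case, with all subsets as hypotheses. They show that the separate space is not even non-uniformly learnable. They also show that uniform far-OOD learning fails on $\mathbb R^D$ but succeeds when the ID supports have bounded diameter. Their far-OOD learner accepts a neighborhood of the sample, an idea that we reuse. Compared to these works, we treat every ranking function space and do not assume realizability.

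**Positive-only Learning.** Learning from positive examples goes back to Natarajan (1987). Ben-David et al. (2026a) characterize randomized proper learning by finite VC dimension and *uniform exterior separability*. They identify an extra condition on singletons for deterministic learners, and they use the sample as a source of randomness. Ben-David et al. (2026b) characterize deterministic learners of unordered samples on domains of cardinality below $\aleph_\omega$, and prove independence from ZFC in general. Lee et al. (2025) obtain positive results under smoothness assumptions.

Condition C and the third condition of Theorem 5 are analogues of the exterior and singleton conditions. Those characterizations concern realizable classification, whereas the separate space is agnostic. Our proper algorithms also use the order of the sample, which the definition of Fang et al. permits.

**Statistical Tools.** We use leave-one-out counting as in Haussler et al. (1994), and the methods of Le Cam and Assouad (see Tsybakov, 2009). To our knowledge, the overtaking number and Lemma 1 are new.

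## 8 Conclusions and Future Works

We have characterized learnability of OOD detection in the separate space under AUC and under risk, and determined the possible AUC rates of proper algorithms. For far-OOD detection, our characterization covers improper algorithms only. The proper case remains open, as does the need for the logarithm in Theorem 2. We have not addressed the finite-ID-distribution and density-based spaces of Fang et al. (2024).

## Appendix A. Proof of Lemma 1

Write $\omega=|\cdot|_{2\tau}$. The hypothesis has two consequences.

**Fact 1.** *If $r,r'\in\mathcal R$, $B\succ_rC$ and $C\succeq_{r'}B$, then $\omega(B)<t$ or $\omega(C)<t$.*

Suppose not. Take $2\tau$-separated sets $B'\subset B$ and $C''\subset C$ with $j=t/2$ and $t$ points, respectively. Each point of $B'$ is within distance $\tau$ of at most one point of $C''$. So there is $C'\subset C''$ with $j$ points such that $B'\cup C'$ is $\tau$-separated.

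Put $r_y=r$ for $y\in C'$ and $r_y=r'$ for $y\in B'$, and consider the sum in Definition 3. By (1), pairs inside $B'$ and pairs inside $C'$ contribute $j^2/2$ each. Pairs in $B'\times C'$ contribute $j^2$, and pairs in $C'\times B'$ contribute at least $j^2/2$. The total is at least $\frac58(2j)^2$. So $B'\cup C'$ is an unstable set of $t$ points, a contradiction.

**Fact 2.** *If $\omega(B)\ge3t$, then some $y\in B$ satisfies $\omega(\{x\in B:r(x)\le r(y)\})\ge t$ for every $r\in\mathcal R$.*

Suppose not, and take a $2\tau$-separated $T\subset B$ with $3t$ points. Each $y\in T$ has an $r_y$ that puts more than $2t$ points of $T$ strictly above $y$. Since $\frac23>\frac58$, the set $T$ is unstable, a contradiction.

**Step 1: finding a top class.** We claim that every nonempty finite $T\subset\mathcal X$ has a nonempty subset $Z$ such that, for all $y\in Z$ and $r\in\mathcal R$,
$$\omega\big(\{x\in Z:r(x)>r(y)\}\cup\{x\in T\setminus Z:r(x)\ge r(y)\}\big)\le7t.\tag{3}$$
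If $\omega(T)\le7t$, take $Z=T$. Assume now that $\omega(T)>7t$. In this step, upper sets are taken within $T$.

*Case 1: some $r'\in\mathcal R$ has an upper set $V$ with $3t\le\omega(V)\le6t$.* Choose $y\in V$ by Fact 2, and put $Z=\{y\}$. Given $r\in\mathcal R$, let
$$B=\{x\in V:r(x)\le r(y)\},\qquad C=\{x\in T\setminus V:r(x)\ge r(y)\}.$$
Then $B\succ_{r'}C$, $C\succeq_rB$ and $\omega(B)\ge t$. Fact 1 gives $\omega(C)<t$. The set in (3) lies in $V\cup C$, so (3) holds.

*Case 2: every upper set is either small ($\omega<3t$) or large ($\omega>6t$).* Define
$$Z=\big\{y\in T:\ \{x\in T:r(x)>r(y)\}\text{ is small for every }r\in\mathcal R\big\}.$$
Fix $r\in\mathcal R$. Let $V$ be its largest small upper set, and let $M$ be the set of maximizers of $r$ on $T\setminus V$. Then $V\cup M$ is large, so $\omega(M)>3t$.

We show that $\omega(M\setminus Z)<3t$. Otherwise, choose $y\in M\setminus Z$ by Fact 2. Since $y\notin Z$, there is $r'\in\mathcal R$ for which $V'=\{x\in T:r'(x)>r'(y)\}$ is large. Put $C=\{x\in M\setminus Z:r'(x)\le r'(y)\}$. Then
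$$V'\setminus V\succ_{r'}C,\qquad C\succeq_rV'\setminus V,\qquad\omega(V'\setminus V)>3t,\qquad\omega(C)\ge t.$$
This contradicts Fact 1.

It follows that $Z\ne\emptyset$. Let $y\in Z$. The points strictly above $y$ under $r$ form a small upper set, so they lie in $V$. Hence $y\in V\cup M$, and every point tied with $y$ also lies in $V\cup M$. The set in (3) is therefore contained in $V\cup(M\setminus Z)$, which has $\omega<6t$. This proves the claim.

**Step 2: building the order.** We show by induction that every finite $T$ has an order $a$ with
$$\omega(O_a(r,y)\cap T)\le7t\qquad\text{for all }y\in T,\ r\in\mathcal R.\tag{4}$$
Make $Z$ a single tie class, and place it above the order obtained for $T\setminus Z$. For $y\in Z$, condition (4) is (3). A point $y\notin Z$ cannot be overtaken by a point of $Z$, so the induction hypothesis applies to it.

The orders on $\mathcal X$ form a closed subset of the compact space $\{0,\frac12,1\}^{\mathcal X\times\mathcal X}$. For each finite $T$, the orders satisfying (4) form a nonempty closed subset, which shrinks as $T$ grows. By compactness, one order satisfies (4) for all finite $T$. Since $\omega$ is a supremum over finite subsets, $\kappa_{2\tau}\le7t$. ∎

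## Appendix B. Proof of Theorem 1

Apply Lemma 1 with $t=16n$. There is a $\tau$-separated unstable set $T$ with $m\ge16n$ points and witnesses $r_y$. Let $P$ be uniform on $T$, and let $P_y$ be uniform on $T\setminus\{y\}$. Then $(P_y,\delta_y)\in\mathscr D^\tau$ and $\mathrm{TV}(P_y^n,P^n)\le n/m$.

For any ranking function $\hat r$, put
$$\rho_y(\hat r)=\frac1m\sum_{x\in T}\big(g_{r_y}(x,y)-g_{\hat r}(x,y)\big).$$
By (1) and instability, the average of $\rho_y(\hat r)$ over $y\in T$ is at least $1/8$. For fixed $y$, the values of $\rho_y$ lie in an interval of length one. So every algorithm satisfies
$$\frac1m\sum_{y\in T}\mathbb E_{P_y^n}\,\rho_y(\hat r)\ \ge\ \frac1m\sum_{y\in T}\mathbb E_{P^n}\,\rho_y(\hat r)-\frac nm\ \ge\ \frac1{16}.$$
The term $x=y$ in $\rho_y$ is zero. Hence the regret on $(P_y,\delta_y)$ is at least $\frac m{m-1}\rho_y(\hat r)$, and the theorem follows. ∎

## Appendix C. Proof of Theorem 2

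If $\kappa_\tau=\infty$, then $\kappa_{2\tau}=\infty$ by (2), and Theorem 1 rules out learnability. If $\kappa_\tau=0$, every fixed member of $\mathcal R$ has regret zero.

Now let $\kappa=\kappa_\tau$ be finite. Fix a base order $a$ attaining it, and fix $r_0\in\mathcal R$. Let $\mathcal L$ be the family of upper sets of members of $\mathcal R\cup\{a\}$. We first prove two lemmas.

**Lemma 3.**

1. *If $b,b'\in\mathcal R\cup\{a\}$, $B\succ_bC$ and $C\succeq_{b'}B$, then $\min\{|B|_\tau,|C|_\tau\}\le\kappa$.*
2. *Each $L\in\mathcal L$ has an upper set $U_L$ of $r_0$ with $|L\triangle U_L|_\tau\le3\kappa$.*

*Proof.* For the first part, we may assume that $B$ and $C$ are finite and nonempty. If some $a$-highest point $y$ of $B\cup C$ lies in $C$, then $B\subset O_a(b,y)$. Otherwise some $x\in B$ is strictly $a$-above all of $C$, and then $C\subset O_a(b',x)$.

For the second part, let
$$c=\inf\{s\in\mathbb R:|\{r_0>s\}\setminus L|_\tau\le\kappa\}\in[-\infty,\infty].$$
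Packing numbers are suprema over finite subsets, so $|\{r_0>c\}\setminus L|_\tau\le\kappa$.

For $s<c$, apply the first part to $\{r_0>s\}\setminus L$ and $L\cap\{r_0\le s\}$. The former set has packing number above $\kappa$, so the latter has packing number at most $\kappa$. Hence $|L\cap\{r_0<c\}|_\tau\le\kappa$.

Finally, let $M=\{r_0=c\}$. By the first part, $|M\cap L|_\tau\le\kappa$ or $|M\setminus L|_\tau\le\kappa$. Take $U_L=\{r_0>c\}$ in the former case and $U_L=\{r_0\ge c\}$ in the latter. ∎

From now on assume $\kappa\ge1$. Let $F_L$ be the closure of $L\triangle U_L$ in $\mathcal X$. Put $L^\circ=L$ if $\tau=0$, and $L^\circ=U_L\setminus F_L$ if $\tau>0$. In both cases $L^\circ$ is a Borel subset of $L$.

Let $N(S)=\{x:\min_i\|x-x_i\|\le\tau\}$. For $(P,Q)\in\mathscr D^\tau$, we have $Q(N(S))=0$ almost surely. Put $\beta_n=8\kappa/n$ if $\tau=0$, and $\beta_n=8\kappa\ln(en)/n$ if $\tau>0$.

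**Lemma 4.** *Fix $P$, $r\in\mathcal R$ and $v\in\{\frac12,1\}$, and let $W_y=\{x:g_r(x,y)\ge v\}$. There is a Borel function $Z_v(S,y)\ge0$, symmetric in $S$, with $\mathbb E_SZ_v(S,y)\le\beta_n$ and*
$$P\big(W_y\setminus(L^\circ\cup N(S))\big)\le Z_v(S,y)$$
*for every $L\in\mathcal L$ that satisfies $|(W_y\cap S)\setminus L|_\tau\le\kappa$.*

*Proof.* For a Borel set $W$, a Borel function $b$ and an integer $k\ge0$, let
$$G(W,b,k)=\big\{x\in W\setminus N(S):\ |\{x_i\in W:b(x_i)\le b(x)\}|_\tau\le k\big\}.$$
Among $n+1$ independent draws from $P$, consider those that lie in the set $G$ defined by the other $n$ draws. They are pairwise more than $\tau$ apart. Looking at one of them with the largest value of $b$ shows that there are at most $k+1$. By exchangeability,
$$\mathbb E_S\,P(G(W,b,k))\le\frac{k+1}{n+1}.\tag{5}$$

For $L$ as in the statement, $|(W_y\cap S)\setminus U_L|_\tau\le4\kappa$. Since $U_L$ is an upper set of $r_0$, this gives
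$$W_y\setminus(U_L\cup N(S))\subset G_1:=G(W_y,r_0,4\kappa).$$

*The case $\tau>0$.* It remains to bound $P(F_L\setminus N(S))$. Let $p(x)$ be the $P$-mass of the closed $\tau$-ball around $x$, and let $\theta=(\ln n)/n$. A maximal $\tau$-separated subset of $F_L\cap\{p\le\theta\}$ has at most $3\kappa$ points. The $\tau$-balls around these points cover that set, so its mass is at most $3\kappa\theta$. We may therefore take
$$Z_v=P(G_1)+3\kappa\theta+P(\{p>\theta\}\setminus N(S)).$$
The last term has expectation at most $(1-\theta)^n\le1/n$. Hence $\mathbb E_SZ_v\le(4\kappa+2+3\kappa\ln n)/n\le\beta_n$.

*The case $\tau=0$.* Let $A$ be the countable set of atoms of $P$. The points of $W_y\setminus(L\cup S)$ outside $A$ lie in $G_1$, except for finitely many, which have mass zero.

Choose a Borel function $b$ that induces $a$ on $A$. Let $x\in(A\cap W_y)\setminus(L\cup S)$, and consider the distinct sample points in $A\cap W_y$ that are not strictly $a$-above $x$. At most $\kappa$ of them lie outside $L$. Those inside $L$ overtake $x$ in the order that defines $L$, so there are at most $\kappa$ of them as well. Thus $x\in G_2:=G(A\cap W_y,b,2\kappa)$. Take $Z_v=P(G_1)+P(G_2)$. By (5), $\mathbb E_SZ_v\le(6\kappa+2)/(n+1)\le\beta_n$.

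In both cases, membership in the sets defining $Z_v$ is a Borel condition on $(x,S,y)$. So $Z_v$ is Borel. ∎

**The algorithm.** List $\mathcal X$ and the sets $\{x:x\succeq_ax_i\}$, without repetition, as $L_1\subsetneq\dots\subsetneq L_q=\mathcal X$. Put $L_0=\emptyset$. Output the Borel function
$$\hat r(x)=\begin{cases}0,&x\in N(S),\\ -\min\big(\{j:x\in L_j^\circ\}\cup\{q\}\big),&x\notin N(S).\end{cases}$$

Fix $r\in\mathcal R$ and $y\notin N(S)$, and let $j$ be such that $y\in L_j\setminus L_{j-1}$. Then $\hat r(y)\le-j$, so
$$\{g_{\hat r}(\cdot,y)=1\}\supset L_{j-1}^\circ\cup N(S),\qquad\{g_{\hat r}(\cdot,y)\ge\tfrac12\}\supset L_j^\circ\cup N(S).$$

Every sample point strictly $a$-above $y$ lies in $L_{j-1}$. Hence a sample point outside $L_{j-1}$ with $g_r(x_i,y)=1$ overtakes $y$. Likewise, a point outside $L_j$ with $g_r(x_i,y)\ge\frac12$ overtakes $y$. So Lemma 4 applies with $(v,L)=(1,L_{j-1})$ and with $(v,L)=(\frac12,L_j)$. It gives
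$$u_r^P(y)-u_{\hat r}^P(y)\le\tfrac12\big(Z_{1/2}(S,y)+Z_1(S,y)\big).\tag{6}$$
Integrate over $y\sim Q$ and over $S$, and let the AUC of $r$ approach the supremum. This proves $\epsilon_n^\tau\le\beta_n$.

**Countable feature spaces.** Here $a$ is induced by a function $b:\mathcal X\to[0,1]$. Output $2$ on $N(S)$ and $b$ elsewhere. For $y\notin N(S)$,
$$u_r^P(y)-u_{\hat r}^P(y)\le P(O_a(r,y)\setminus N(S)).$$
Among $n+1$ draws, at most $\kappa$ lie in $O_a(r,y)$ and are more than $\tau$ away from all other draws. By exchangeability, the right side has expectation at most $\kappa/(n+1)$. ∎

## Appendix D. Proofs of Lemma 2 and Theorem 3

### D.1 Proof of Lemma 2

Let $T$ be a finite set shattered by upper sets, and let $y$ be highest in $T$ for an optimal base order. Some $r\in\mathcal R$ puts $T\setminus\{y\}$ strictly above $y$. So $|T|-1\le\kappa_0$.

For the second inequality we use the chaining bound for VC classes (see Devroye and Lugosi, 2001, Chapters 3–4). If a family of subsets of an $m$-point set has VC dimension at most $d$, where $d\geq1$, and the $\sigma_x$ are independent uniform signs, then
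$$\mathbb E\max_L\sum_{x\in L}\sigma_x\le C_0\sqrt{dm}$$
for a universal constant $C_0$.

Assume $d<\infty$. Let $T$ be unstable, with $m$ points and witnesses $r_y$. Put $\bar g=g-\frac12$ and $A=\{x\in T:\sigma_x=1\}$. Apply Condition L to the uniform distribution on $A$. It gives $r_A\in\mathcal R$ that maximizes $\sum_{x\in A}g_r(x,y)$ for all $y\in T\setminus A$ at once. If $A$ is empty, choose $r_A$ arbitrarily. Then
$$\mathbb E\sum_{x\in A,\,y\in T\setminus A}\bar g_{r_A}(x,y)\ \ge\ \frac14\sum_{x,y\in T}\bar g_{r_y}(x,y)\ \ge\ \frac{m^2}{32}.$$

On the other hand, each $\bar g_r$ is antisymmetric. So for every $r\in\mathcal R$,
$$\sum_{x\in A,\,y\in T\setminus A}\bar g_r(x,y)=\frac12\sum_{x,y\in T}\sigma_x\bar g_r(x,y)\le\frac m2\Big(\max_L\sum_{x\in L\cap T}\sigma_x-\frac12\sum_{x\in T}\sigma_x\Big),$$
where $L$ ranges over the upper sets of members of $\mathcal R$. Taking expectations gives $m\le256C_0^2d$. Now apply Lemma 1, with $\tau=0$ and $t$ the least even integer above this bound. ∎

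### D.2 Proof of Theorem 3

Statements 2 and 3 are equivalent by Lemma 2. Write $\kappa=\kappa_0$.

**First, we prove that 1 implies 2.** Theorem 1 gives $\kappa<\infty$. Fix a finitely supported $P$, with support $A$, and a finite set $Y$. All numbers $u_r^P(y)$ lie in the finite set
$$\Gamma=\Big\{\sum_{x\in A}P\{x\}v_x:\ v\in\{0,\tfrac12,1\}^A\Big\}.$$
Let $\gamma$ be the smallest gap in $\Gamma$. Take a proper algorithm with expected regret at most $\epsilon$, and put $\eta=\epsilon/\gamma$. The domains $(P,\delta_y)$ with $y\notin A$ show that
$$\Pr[y\in E_P(\hat r)]\le\eta\qquad\text{for every }y.\tag{7}$$
If $P$ is a point mass, then $\hat r$ is not random. So $E_P(\hat r)=\emptyset$ as soon as $\eta<1$.

In general, $E_P(r)$ is the union over $c\in\Gamma$ of the sets
$$E_c(r)=\{y:u_r^P(y)<c\}\cap\{y\notin A:u_*^P(y)\ge c\}.$$
The first set on the right is an upper set of $r$, and the second does not depend on $r$. By Lemma 3(1), for any two upper sets $L$ and $L'$, one of $L\setminus L'$ and $L'\setminus L$ is finite. Hence, for fixed $c$, any two sets $E_c(r)$ are nested up to finitely many points.

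The algorithm has finitely many outputs on $A^n$. If some of the corresponding sets $E_c(\hat r)$ are infinite, then all the infinite ones share a point. Applying (7) to that point gives $\Pr[E_c(\hat r)\text{ is infinite}]\le\eta$. Therefore
$$\Pr[E_P(\hat r)\text{ is infinite or meets }Y]\le(|\Gamma|+|Y|)\eta.$$
This is below one when $\epsilon$ is small, so Condition C holds.

**Second, we prove that 2 implies 1.** We may assume $\kappa\ge1$. Let $\hat P$ be the empirical distribution of $S$. If $S$ is constant, output an $\hat r$ with $E_{\hat P}(\hat r)=\emptyset$.

Otherwise, the multiset underlying $S$ has $N\ge n$ distinct orderings. Apply Condition C to $\hat P$ repeatedly, each time taking $Y$ to be the union of the previous exception sets. This gives $N$ members of $\mathcal R$ with pairwise disjoint finite exception sets. Assign one of them to each ordering. In both cases, the average of $Q(E_{\hat P}(\hat r))$ over the orderings of $S$ is at most $1/n$.

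Next we bound the deviations of $\hat P$. Put
$$\Delta_0=\sup_U|P(U)-\hat P(U)|,\qquad\Delta_1=\Big(\sum_x(P\{x\}-\hat P\{x\})^2\Big)^{1/2},$$
where $U$ ranges over the upper sets of a fixed $r_0\in\mathcal R$. Both are Borel and symmetric in $S$. By Lemma 3(2) and the Cauchy–Schwarz inequality, every upper set $L$ of a member of $\mathcal R$ satisfies
$$|P(L)-\hat P(L)|\le\Delta:=\Delta_0+\sqrt{3\kappa}\,\Delta_1 .$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr[\Delta_0>s]\le2e^{-2ns^2}$. So $\mathbb E\Delta_0\le\sqrt{\pi/(2n)}$. Expanding the square gives $\mathbb E\Delta_1^2=(1-\sum_xP\{x\}^2)/n\le1/n$.

For $y\notin S\cup E_{\hat P}(\hat r)$, the output maximizes $u_r^{\hat P}(y)$. Hence $u_r^P(y)-u_{\hat r}^P(y)\le2\Delta$ for every $r\in\mathcal R$. Since $Q(S)=0$ almost surely, the expected regret is at most
$$2\sqrt{\frac\pi{2n}}+2\sqrt{\frac{3\kappa}n}+\frac1n\le7\sqrt{\frac\kappa n}.\qquad\blacksquare$$

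## Appendix E. Proof of Theorem 4

Write $\kappa=\kappa_0$ and $g^*(x,y)=\max_{r\in\mathcal R}g_r(x,y)$. If $\kappa=0$, there is no trade-off and the optimal regret is zero. So assume $\kappa\ge1$. Note that a proper algorithm never has negative regret.

**First result, upper bound.** Use the algorithm of Appendix D.2, and let $y\notin S\cup E_{\hat P}(\hat r)$. Since there is no trade-off, $g_{\hat r}(x_i,y)=g^*(x_i,y)$ for all $i$. So for any $r\in\mathcal R$ and $v\in\{\frac12,1\}$, the upper set $L=\{x:g_{\hat r}(x,y)\ge v\}$ contains $W_y\cap S$. Lemma 4 then gives (6).

Here no point of $W_y\cap S$ lies outside $L$. The parameters $4\kappa$ and $2\kappa$ in the proof of Lemma 4 may thus be replaced by $3\kappa$ and $\kappa$. The expected regret is at most
$$\frac{4\kappa+2}{n+1}+\frac1n\le\frac{8\kappa}n.$$

**First result, lower bound.** Theorem 3 and Lemma 2 give $\kappa\le C_1d$. It therefore suffices to prove a lower bound of order $\min\{1,d/n\}$.

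Suppose that $d\ge3$. Let $T\cup\{z\}$ be a shattered set of $d$ points, where $|T|=d-1$. Put $p=\min\{\frac1{n+1},\frac1{d-2}\}$. For $y\in T$, let $P_y$ give mass $p$ to each point of $T\setminus\{y\}$ and the remaining mass to $z$. The optimal AUC on $(P_y,\delta_y)$ is one, so the regret is at least
$$p\sum_{x\in T\setminus\{y\}}(1-g_{\hat r}(x,y)).$$
For distinct $x,y\in T$, each sample that avoids both points has the same probability under $P_x^n$ and $P_y^n$. These samples have total probability $(1-p)^n\ge1/e$. By (1), the expected regrets sum over $y$ to at least $p\binom{d-1}2/e$. One of them is therefore at least $p(d-2)/(2e)$.

Suppose that $d\le2$. Since $\kappa\ge1$, there are distinct $x,y$ with $g^*(x,y)+g^*(y,x)\ge\frac32$. Take a third point $z$ and $p=1/(n+1)$. Consider the domain $((1-p)\delta_z+p\delta_x,\ \delta_y)$ and the one with $x$ and $y$ exchanged. Since there is no trade-off, the two regrets of any $\hat r\in\mathcal R$ sum to at least
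$$p\big(g^*(x,y)+g^*(y,x)-1\big)\ge p/2.$$
The sample $(z,\dots,z)$ has probability at least $1/e$ in both domains. So one expected regret is at least $p/(4e)$.

**Second result.** The upper bound is in Theorem 3. Let $A$ and $y$ witness a trade-off. Then the finite set $V=\{g_r(\cdot,y)|_A:r\in\mathcal R\}$ has no coordinatewise greatest element.

Some distribution $P_0$ with support $A$ has two distinct maximizers $v,v'\in V$ of $\langle P_0,\cdot\rangle$. Otherwise the maximizer would be locally constant, and hence constant, on the open simplex. By continuity it would be optimal at every vertex, and so it would be a greatest element.

The vector $v-v'$ is nonzero and orthogonal to $P_0$, so it is not constant. Choose $w$ with coordinate sum zero and $\langle w,v-v'\rangle=1$. Put $P_\pm=P_0\pm sw$ for small $s>0$. The regrets of any $\hat r\in\mathcal R$ on the two domains $(P_\pm,\delta_y)$ sum to at least
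$$\langle P_+,v\rangle+\langle P_-,v'\rangle-2\langle P_0,v\rangle=s .$$

We have $\mathrm{KL}(P_+\|P_-)=O(s^2)$. Take $s=c'/\sqrt n$, where $c'>0$ is small enough in terms of $P_0$ and $w$. Pinsker's inequality gives $\mathrm{TV}(P_+^n,P_-^n)\le\frac12$. So one expected regret is at least $s/4$.

**Third result.** Let $\mathcal X=\mathbb N$ and $\mathcal R=\{\mathbf 1_F:|F|\le k\}$. The order with all points tied gives $\kappa_0\le k$. Moreover,
$$u^P_{\mathbf 1_F}(y)=\tfrac12\big(1+P(F)-\mathbf 1_F(y)\big).$$
Let $F$ consist of the $k$ heaviest support points of $P$, or of all support points if there are fewer. Then $\mathbf 1_F$ has an empty exception set, so $\mathcal R$ is learnable.

Take $2k$ points $x_i^\pm$ and a further point $y$. Put $\eta=\frac14\sqrt{k/n}$, and let $\sigma\in\{\pm1\}^k$ be uniform. Define $P_\sigma\{x_i^\pm\}=(1\pm\sigma_i\eta)/(2k)$ and $Q=\delta_y$. If the output set $F$ contains $J$ of the $k$ heavy points, its regret is at least $\eta(k-J)/(2k)$.

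Flipping one sign changes $P_\sigma$ by at most $3\eta^2/k$ in KL divergence. So it changes $P_\sigma^n$ by at most $\frac12$ in total variation. Each of the $2k$ points $x$ therefore satisfies
$$\Pr[x\in F,\ x\text{ is heavy}]\le\tfrac12\Pr[x\in F]+\tfrac18 .$$
Summing gives $\mathbb EJ\le3k/4$. The expected regret for some $\sigma$ is thus at least $\eta/8=\frac1{32}\sqrt{k/n}$. ∎

## Appendix F. Proof of Theorem 5

**First, we prove necessity.** Let both expected excess risks of the output $\hat h$ be at most $\epsilon(n)\to0$. Let $\gamma$ be the smallest gap between distinct values of $\ell$.

*The first condition.* Suppose that $E(h)$ contains a set $T$ of $m\ge2$ points and one more point $z$. On $E(h)$, the hypothesis $h$ takes ID labels. Let $P$ be uniform on $\{(x,h(x)):x\in T\}$, and define $P_y$ likewise with $T\setminus\{y\}$ in place of $T$.

The ID guarantee on $(P,\delta_z)$ and the OOD guarantee on $(P_y,\delta_y)$ give
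$$\frac1m\sum_{y\in T}\Pr_{P^n}[\hat h(y)\ne h(y)]\le\frac{\epsilon(n)}\gamma,\qquad\Pr_{P_y^n}[\hat h(y)=h(y)]\le\frac{\epsilon(n)}\gamma .$$
Since $\mathrm{TV}(P^n,P_y^n)\le n/m$, we obtain $1\le2\epsilon(n)/\gamma+n/m$. Fixing $n$ with $\epsilon(n)\le\gamma/4$ gives $m\le2n$.

*The second condition.* Consider a finite set that is Natarajan-shattered, with two witness labels at each point. Look at the points where one witness label is $K+1$. Some $h\in\mathcal H$ takes the other label at all of them, so they lie in $E(h)$. Their number is therefore bounded.

If the Natarajan dimension were infinite, some $2n+1$ points would thus be shattered with ID labels only. Use one of them as the OOD point. Make the other $2n$ uniformly distributed, each with a randomly chosen witness label. The optimal ID risk is zero. Each unseen point is mislabeled with probability at least $\frac12$. Hence $\epsilon(n)\ge\gamma/4$ for all $n$, a contradiction.

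*The third condition.* There is nothing to prove if $A=\mathcal X$. Otherwise, $R^{\rm in}$ takes finitely many values on $\mathcal H$, so $\hat h$ minimizes it with probability tending to one. Also, $\Pr[y\in E(\hat h)]\le\epsilon(n)/\gamma$ for each $y\notin A$. A union bound over $Y$ gives the required minimizer. If $P$ is a point mass, then $\hat h$ is not random, and $E(\hat h)\subset A$ for large $n$.

**Second, we prove sufficiency.** Apply the construction of Appendix D.2 to labeled samples. By the first and third conditions, we can assign empirical ID-risk minimizers to the distinct orderings of a nonconstant sample so that the sets $E(\hat h)\setminus A$ are pairwise disjoint. Here $A$ is the set of sampled features. For a constant sample, choose a minimizer with $E(\hat h)\subset A$.

Since $Q(A)=0$ almost surely, the expected excess OOD risk is at most $(\max\ell)/n$.

For a finite label set, finite Natarajan dimension implies that empirical risks converge to true risks, uniformly over $\mathcal H$ and over all distributions (Ben-David et al., 1995). So the expected excess ID risk of every empirical minimizer tends to zero uniformly. ∎

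## Appendix G. Proofs of Theorems 6 and 7

**Proof of Theorem 6.** The upper bound on $\kappa_\tau$ is immediate. For the lower bound, let $T$ be finite and $\tau$-separated. Choose $w\in\mathbb R^D$ such that $x\mapsto\langle w,x\rangle$ is injective on $T$. Choose $b$ so large that $z_\pm(x)=b\pm\langle w,x\rangle$ are both positive on $T$.

Using one neuron in each layer, the network can output $(z_\pm(x),0,\dots,0)$ on $T$. With $l$ outputs and temperature $\theta>0$, the softmax and energy scores of $(z,0,\dots,0)$ for $z>0$ are
$$\frac{e^{z/\theta}}{e^{z/\theta}+l-1}\qquad\text{and}\qquad\theta\ln(e^{z/\theta}+l-1).$$
Both are strictly increasing in $z$. So $\mathcal R$ contains two functions that induce opposite strict orders on $T$.

Let $y$ be highest in $T$ for a given base order. Every other point of $T$ overtakes $y$ under one of these two functions. Hence $\kappa_\tau\ge(|T|-1)/2$.

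The remaining claims follow from Theorems 1 and 2. For $\tau>0$, note that $|\mathcal X|_\tau$ is finite exactly when $\mathcal X$ is bounded. ∎

**Proof of Theorem 7.** If all orders agree, every member of $\mathcal R$ has regret zero. Conversely, either kind of learnability gives $\kappa_0<\infty$. Suppose that two members induce different orders. We may name them and choose $x,y$ so that $r(x)>r(y)$ and $r'(x)\le r'(y)$.

The connected set $\mathcal X$ has no isolated points. If $r$ and $r'$ ordered some pair in strictly opposite ways, they would do the same for two infinite neighborhoods. This is excluded by Lemma 3(1).

Hence every $z$ with $r(y)<r(z)<r(x)$ satisfies
$$r'(y)\le r'(z)\le r'(x)\le r'(y).$$
So $r'$ is constant on the set of these $z$. Split this set at the midpoint of $r(y)$ and $r(x)$. By the intermediate value theorem, both parts are infinite. They are strictly ordered by $r$ and tied by $r'$, which again contradicts Lemma 3(1). ∎
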